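# CENTRAL PATH PRICES ARE APPROXIMATE SUBGRADIENTS FOR SPARSE MIXED-INTEGER RECOURSE MODELS WITH DISPERSED RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage models with complete mixed-integer recourse, an integer recourse matrix, and a continuously distributed right-hand side. Let $n$ be the number of recourse variables, let $d$ bound the $\ell_1$-norms of the rows and columns of the matrix, let $L$ bound the cost of repairing a unit violation of one row, and let $\theta$ be the sum of the expected total variations of the conditional densities. If $\theta$ is below a threshold depending only on $\varepsilon$ and $d$, then the expected central path prices of the LP-relaxation are global subgradients of the mixed-integer recourse function, up to an error of $3\varepsilon Ldn$. Neither the number of bases nor their determinants enter. Consequently, the recourse function is this close to a convex function. If the first stage is continuous, a logarithmic barrier model without integer variables gives decisions that are optimal up to the same error. For fixed $d$ and $L$, the error per variable is at most $(\log(1/\theta))^{-1/2+o(1)}$. We show that no convex approximation improves the exponent $1/2$, that improving it for decisions is NP-hard, and that it does not suffice for each total variation to be small separately.

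**Key words.** stochastic programming, mixed-integer recourse, convex approximation, central path, entropy

**AMS subject classifications.** 90C15, 90C11, 90C60

## 1. Introduction

This paper is about the stochastic program

$$\min\{cx+Q(Tx):x\in X\},\qquad X:=\{x\in\mathbb R^{n_1}_+:Ax=b\},\tag{1.1}$$

whose recourse function $Q$ and second-stage value function $v$ are given, for $z,s\in\mathbb R^m$, by

$$Q(z):=\mathbb E[v(\omega-z)],\qquad v(s):=\min\{qy:Wy=s,\ y\in\mathcal Y\},\qquad \mathcal Y:=\mathbb Z^{n_2}_+\times\mathbb R^{n_3}_+ .$$

The matrix $W$ is integer and has $n:=n_2+n_3$ columns $W_j$. Only $\omega$ is random, and it has a joint density $f$. In general $Q$ is not convex, and evaluating it requires solving mixed-integer programs.

One response is to replace $Q$ by a convex function. This was done for simple integer recourse in [11] and for totally unimodular recourse in [21]. For general $W$, Romeijnders, Schultz, van der Vlerk, and Klein Haneveld [20] extended Gomory's periodicity theorem [7] and obtained a convex function at uniform distance at most $C\theta$ from $Q$. Here

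$$\theta:=\sum_{i=1}^m\theta_i,\qquad \theta_i:=\mathbb E_{\omega_{-i}}\big[|\Delta|f_i(\cdot\,|\,\omega_{-i})\big],$$

and $|\Delta|f_i(\cdot\,|\,\omega_{-i})$ is the total variation of the conditional density of $\omega_i$ given the other components.

They identify two obstacles to using this result on large models. The constant $C$ is a sum over dual feasible bases, of which there may be exponentially many. Moreover, the approximation needs the mean value of a Gomory relaxation for each of these bases. Later work gives algorithms with guarantees of the same asymptotic type [13, 19], makes the dependence of $C$ on $q$ explicit [2], and bounds the error through the residual of a given approximation [12]. Integer value functions are also known to be convex on the cosets of a lattice [5, 14], but the general bound on the period is doubly exponential in $m$. To our knowledge, none of these results removes the two obstacles.

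We avoid both by approximating the slopes of $Q$ instead of its values. Let $d$ be the largest $\ell_1$-norm of a row or column of $W$. Let $L>0$ satisfy $v(\tau e_i)\le L$ for all unit vectors $e_i$ and all $|\tau|\le1$; if violations of the rows are penalized linearly, the largest penalty will do. Put

$$\beta:=Ldn .$$

Rounding the variables one by one costs $O(\beta)$, and the integrality gap has this order already for simple integer recourse. Our upper bounds hold for every integer $W$. They are of most interest for sparse matrices, by which we mean that $d$ is bounded, with no restriction on the pattern of nonzeros.

Theorem 5.1, the main result, states that if $\theta$ is below an explicit threshold $\theta_0(\varepsilon,d)$, then

$$Q(z')\ge Q(z)-\pi_\mu(z)(z'-z)-3\varepsilon\beta\qquad\text{for all }z,z'\in\mathbb R^m .$$

Here $\pi_\mu(z)$ is the expected dual solution on the central path of the LP-relaxation, at barrier parameter $\mu=\varepsilon Ld$. The threshold does not depend on $m$, $n$, or $q$. For independent normal right-hand sides and fixed $\varepsilon$ and $d$, standard deviations linear in $m$ therefore suffice. In contrast, we show that any bound of the form $C\theta$ needs $C\ge2^{\Omega(m)}$ for some sparse models.

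It follows that a continuous barrier model solves (1.1) up to $3\varepsilon\beta$. For bounded $X$, an error of $4\varepsilon\beta$ is reached by sampling, in time polynomial in the input length, $1/\varepsilon$, and the range of $Tx$. No integer program is solved. The optimal *value*, on the other hand, remains NP-hard to estimate to this accuracy when $\varepsilon$ is small.

The proof does not use periodicity. We move optimal integer solutions from one right-hand side to another, and we measure the damage by the information that the move reveals about a uniform perturbation. Integrality of $W$ limits the total information over all scales, so at some scale the move is almost free.

Section 2 develops this compression argument, and section 3 combines it with the central path. Section 4 contains two total variation bounds, and section 5 the main results. Section 6 gives lower bounds, and section 7 discusses what remains open.

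As in [20], we assume the following throughout.

(A1) For every $s\in\mathbb R^m$, some $y\in\mathcal Y$ satisfies $Wy=s$.

(A2) The dual region $P:=\{\lambda\in\mathbb R^m:\lambda W\le q\}$ is nonempty.

(A3) $\mathbb E\|\omega\|_2<\infty$.

Then $W$ has rank $m$, we have $n\ge m+1$, and the minimum defining $v(s)$ is attained [18]. By the proximity theorem [4], every optimal solution of the LP-relaxation $v_{LP}(s)=\max_{\lambda\in P}\lambda s$ is within a distance depending only on $W$ of an optimal mixed-integer solution. In particular, a finite $L$ exists. Logarithms are natural, and rounding and inequalities for vectors are componentwise.

## 2. Compression of mixed-integer solutions

We first average $v$ over a unit perturbation of the integer variables. Section 2.2 shows that this average tolerates a small amount of conditioning. Section 2.3 uses that freedom to make solutions smaller.

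### 2.1. The averaged value function $\Phi$

Since $\mathcal Y$ is closed under addition, $v$ is subadditive. The vector $\tau W_j$ is a sum of at most $d$ vectors $\pm\tau e_i$, so

$$|v(s+\tau W_j)-v(s)|\le Ld,\qquad |\tau|\le1 .\tag{2.1}$$

Moreover, $\pm\lambda_i\le v(\pm e_i)$ for $\lambda\in P$. Hence $P\subset[-L,L]^m$.

**DEFINITION 2.1.** Let $u\in\mathbb R^n$ be a random vector whose first $n_2$ components are independent and uniform on $[-\frac12,\frac12)$ and whose other components are zero. The *averaged value function* is

$$\Phi(s):=\mathbb E[v(s+Wu)] .$$

For simple integer recourse this is the unit moving average used in [3]; see also [11]. In general $\Phi$ is not convex.

**LEMMA 2.2.** *For all $s,t\in\mathbb R^m$,*

(i) $\Phi(s+t)\le\Phi(s)+v_{LP}(t)$, *and*

(ii) $v_{LP}(s)\le\Phi(s)\le v_{LP}(s)+\beta$.

*Proof.* Let $x\ge0$ be optimal for $v_{LP}(t)$. Write $u+x=u'+y$, where $y_j=\lfloor u_j+x_j+\frac12\rfloor$ for $j\le n_2$ and $y_j=x_j$ otherwise. Then $y\in\mathcal Y$ and $u'$ has the law of $u$, so $\mathbb Ey=x$. Taking expectations in $v(s+t+Wu)\le v(s+Wu')+qy$ gives (i).

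The first inequality in (ii) follows from $v\ge v_{LP}$ and Jensen's inequality. The second follows from (i), since $v(0)=0$ and (2.1) give $\Phi(0)\le\beta$. $\square$

### 2.2. Randomized solutions

We write $H$ for Shannon entropy and $I$ for mutual information.

**DEFINITION 2.3.** A *randomized solution* is a triple $(u,y,Y)$ of jointly distributed random elements such that $u$ has the law in Definition 2.1, $y$ is bounded and takes values in $\mathcal Y$, $Y$ takes finitely many values, and $W(y-u)$ is a function of $Y$. We call $W(y-u)$ its *center*.

If $Y$ is constant, the center is a fixed vector $t$, and clearly $\Phi(t)\le\mathbb E[qy]$. The next lemma bounds the loss when $Y$ depends on $u$. It is an instance of a standard transportation argument [16, 22].

**LEMMA 2.4.** *A randomized solution $(u,y,Y)$ with center $t$ satisfies*

$$\mathbb E[\Phi(t)]\le\mathbb E[qy]+Ld\sqrt{n\,I(u;Y)/2}.$$

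*Proof.* Fix a value $k$ of $Y$. Let $t_k$ be the corresponding center, and let $D_k$ be the relative entropy of the law of $u$ given $Y=k$ with respect to the law of $u$. By (2.1), the function $F(u):=v(t_k+Wu)$ changes by at most $Ld$ when one component of $u$ changes. The bounded differences inequality [17] therefore gives

$$\log\mathbb E\big[e^{\alpha(\Phi(t_k)-F(u))}\big]\le\alpha^2nL^2d^2/8,\qquad\alpha>0 .$$

By the variational formula for relative entropy,

$$\alpha\big(\Phi(t_k)-\mathbb E[F(u)\,|\,Y=k]\big)\le D_k+\alpha^2nL^2d^2/8 .$$

Optimizing over $\alpha$ bounds the difference in parentheses by $Ld\sqrt{nD_k/2}$. On $\{Y=k\}$ we have $Wy=t_k+Wu$, and so $F(u)\le qy$. Now average over $k$, using $\mathbb E[D_Y]=I(u;Y)$ and the concavity of the square root. $\square$

### 2.3. The compression lemma

The following lemma shrinks the large part of a solution by a prescribed factor, without increasing its small part. Selecting a small increment among the entropies of sums of independent copies is a device known from [9, 10]. Here we apply it to rounded and rescaled solutions.

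**LEMMA 2.5.** *Let $(u,y,Y)$ be a randomized solution with $\lfloor y\rfloor\le h$ for a fixed $h\in\mathbb R^n_+$, and let $M,K\ge2$ be integers. On an enlarged probability space there is a randomized solution $(u,r+p,Y')$ such that*

(i) $I(u;Y')\le I(u;Y)+m\log(3dK)/K$,

(ii) $0\le r\le y$ *and* $\|r\|_\infty\le M^K$, *and*

(iii) $0\le p\le h/(M-1)$.

*Proof.* Let $t$ be the center. Given $Y$, draw $K$ independent copies $(u^l,y^l)$ from the conditional law of $(u,y)$. Define the integer vectors

$$S_l:=\lfloor M^{-l}y^l\rfloor,\qquad Z_k:=W\sum_{l=k}^KS_l,\qquad Z_{K+1}:=0 .$$

Since $Wy^l=t+Wu^l$,

$$Z_1=t\sum_{l=1}^KM^{-l}+W\sum_{l=1}^K\Big(M^{-l}u^l-\big(M^{-l}y^l-S_l\big)\Big).$$

Each component of the last sum lies in a fixed interval of length at most $K+1$. Given $Y$, each component of $Z_1$ therefore takes at most $d(K+1)+1\le3dK$ values. Thus $H(Z_1|Y)\le m\log(3dK)$, and there is a $k\in\{1,\dots,K\}$ with

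$$H(Z_k|Y)-H(Z_{k+1}|Y)\le m\log(3dK)/K .\tag{2.2}$$

Fix this $k$. Since $(u^k,y^k,Y)$ and $(u,y,Y)$ have the same law, we may take $(u^k,y^k)=(u,y)$. We have $Z_k=WS_k+Z_{k+1}$, and $Z_{k+1}$ is independent of $(u,y)$ given $Y$. Hence the left-hand side of (2.2) equals $I((u,y);Z_k\,|\,Y)$. For $Y':=(Y,Z_k)$, the chain rule gives (i).

Now put

$$r:=y-M^kS_k,\qquad p:=M^k\sum_{l=k+1}^K\big(\lfloor M^{-l}h\rfloor-S_l\big).$$

The vector $r$ is the remainder of $y$ modulo $M^k$, which gives (ii). Since $S_l=\lfloor M^{-l}\lfloor y^l\rfloor\rfloor$, we have $0\le S_l\le\lfloor M^{-l}h\rfloor$, which gives (iii). The vector $r+p$ is nonnegative and differs from $y$ by an integer vector, so it belongs to $\mathcal Y$. Finally,

$$W(r+p-u)=t-M^kZ_k+M^kW\sum_{l=k+1}^K\lfloor M^{-l}h\rfloor$$

is a function of $Y'$. $\square$

## 3. Central path prices for the averaged value function

Lemma 2.5 is useful if the compressed part $p$ fits below a nearly optimal solution of the LP-relaxation. The central path provides such a solution, because it makes every variable with a small reduced cost large. We define the prices in section 3.1 and prove the subgradient inequality for $\Phi$ in section 3.2.

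### 3.1. The prices $\lambda_\mu$

Let $J$ be the set of indices $j$ such that $\lambda W_j<q_j$ for some $\lambda\in P$.

**DEFINITION 3.1.** For $\mu>0$ and $s\in\mathbb R^m$, let $\lambda_\mu(s)$ be the maximizer in

$$v_\mu(s):=\max_{\lambda\in P}\Big\{\lambda s+\mu\sum_{j\in J}\log(q_j-\lambda W_j)\Big\}.\tag{3.1}$$

The *barrier recourse function* and the *expected prices* are

$$Q_\mu(z):=\mathbb E[v_\mu(\omega-z)],\qquad \pi_\mu(z):=\mathbb E[\lambda_\mu(\omega-z)] .$$

Barrier recourse functions are used for continuous models in [23], where $\mu$ is driven to zero. We keep $\mu$ fixed.

**LEMMA 3.2.** *The maximizer in (3.1) exists and is unique, and $Q_\mu$ is convex with gradient $-\pi_\mu$. Let $\bar q:=q-\lambda_\mu(s)W$. Then $\bar q_j=0$ for $j\notin J$, and there is an $\bar x\ge0$ with*

$$W\bar x=s,\qquad \bar q_j\bar x_j=\mu\quad(j\in J).$$

*The components $\bar x_j$, $j\notin J$, can be chosen arbitrarily large.*

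*Proof.* The objective is upper semicontinuous on the compact set $P$ and finite on its relative interior, so the maximum is attained. Two maximizers have the same $\lambda W_j$ for $j\in J$ by strict concavity, and for $j\notin J$ by the definition of $J$. They coincide because $W$ has rank $m$. Thus the convex function $v_\mu$ has the bounded gradient $\lambda_\mu$, and the claim on $Q_\mu$ follows.

At the maximizer, the constraints indexed by $J$ are inactive. The Lagrange conditions give $W\bar x=s$, with $\bar x_j=\mu/\bar q_j$ for $j\in J$ and $\bar x_j\in\mathbb R$ otherwise. For $j\notin J$ we have $v_{LP}(-W_j)=-q_j$, so there is a $w\ge0$ with $w_j\ge1$, $Ww=0$, and $qw=0$. Then $\bar qw=0$, so $w$ vanishes on $J$. Adding large multiples of these vectors to $\bar x$ completes the proof. $\square$

### 3.2. A subgradient inequality

For $\varepsilon\in(0,\frac12]$ we use the parameters

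$$\mu:=\varepsilon Ld,\qquad M:=\lceil16\varepsilon^{-5}\rceil+1,\qquad K:=\lceil3\varepsilon^{-2}\log(3d/\varepsilon)\rceil,\qquad\rho:=3dM^K .\tag{3.2}$$

With $a:=3d/\varepsilon\ge6$ we have $K\le4\varepsilon^{-2}\log a$, and hence $3dK\le\frac43a^2\log a\le a^3$. Therefore

$$\log(3dK)/K\le\varepsilon^2 .\tag{3.3}$$

The local nonlinearity of the LP-relaxation is measured by

$$D_\rho(s):=\max_{\|\xi\|_\infty\le\rho}\big\{v_{LP}(s+\xi)+v_{LP}(s-\xi)-2v_{LP}(s)\big\}.$$

**THEOREM 3.3.** *With the parameters (3.2), for all $s,t\in\mathbb R^m$,*

$$\Phi(t)\ge\Phi(s)+\lambda_\mu(s)(t-s)-\tfrac52\varepsilon\beta-\tfrac12D_\rho(s).$$

*Proof.* Write $\lambda:=\lambda_\mu(s)$, and take $\bar q$ and $\bar x$ from Lemma 3.2. The function $\psi(w):=v_{LP}(w)-\lambda w$ is nonnegative, subadditive, and positively homogeneous. It satisfies $\psi(Wx)\le\bar qx$ for $x\ge0$. In particular,

$$\psi(s)\le\bar q\bar x\le\mu n=\varepsilon\beta .\tag{3.4}$$

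Let $y=y(u)$ be optimal for $v(t+Wu)$. By the proximity theorem, finitely many integer parts suffice as $u$ varies, and the continuous part can be taken basic. Choosing the first optimal candidate in a fixed order makes $y$ bounded and measurable. Since $\mathbb Eu=0$, we have $\mathbb E[\bar qy]=\Phi(t)-\lambda t$. Thus we must prove

$$\Phi(s)-\lambda s\le\mathbb E[\bar qy]+\tfrac52\varepsilon\beta+\tfrac12D_\rho(s).\tag{3.5}$$

By Lemma 2.2(ii) and (3.4), the left-hand side is at most $2\beta$. So we may assume that $\mathbb E[\bar qy]\le2\beta$.

*Step 1: truncation.* Put $h:=8\varepsilon^{-5}\bar x$ and $a_j:=\lfloor h_j\rfloor+1$, and define

$$Y_j:=\lfloor y_j/a_j\rfloor,\qquad y^0_j:=y_j-a_jY_j .$$

For $j\notin J$ we choose $\bar x_j$ so large that $Y_j=0$. This does not affect (3.4). Then $(u,y^0,Y)$ is a randomized solution with $y^0\le y$ and $\lfloor y^0\rfloor\le h$. Since $1/\bar x_j=\bar q_j/\mu$ on $J$,

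$$\sum_j\mathbb EY_j\le\frac{\varepsilon^5}{8\mu}\,\mathbb E[\bar qy]\le\frac{\varepsilon^4n}{4}.$$

Among distributions on $\mathbb Z_+$ with mean $\alpha$, the geometric one has the largest entropy. That entropy is $\log(1+\alpha)+\alpha\log(1+1/\alpha)\le2\sqrt\alpha$. By the Cauchy–Schwarz inequality,

$$I(u;Y)\le\sum_jH(Y_j)\le2\Big(n\sum_j\mathbb EY_j\Big)^{1/2}\le\varepsilon^2n .$$

*Step 2: compression.* Apply Lemma 2.5 to $(u,y^0,Y)$. By (3.2) and (3.3), we obtain a randomized solution $(u,r+p,Y')$ with

$$I(u;Y')\le2\varepsilon^2n,\qquad0\le r\le y,\qquad\|r\|_\infty\le M^K,\qquad0\le p\le\bar x/2 .$$

Let $t':=W(r+p-u)$ be its center. Subtracting $\mathbb E[\lambda t']$ from both sides in Lemma 2.4 gives

$$\mathbb E[\Phi(t')-\lambda t']\le\mathbb E[\bar q(r+p)]+\varepsilon\beta\le\mathbb E[\bar qy]+\mathbb E[\bar qp]+\varepsilon\beta .\tag{3.6}$$

*Step 3: moving the center to $s$.* Put $\xi:=2W(u-r)$. Then $\|\xi\|_\infty\le d(2M^K+1)\le\rho$, and

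$$s-t'=\tfrac12(s+\xi)+W(\bar x/2-p).$$

Since $\psi(s-\xi)\ge0$, we have $\psi(s+\xi)\le2\psi(s)+D_\rho(s)$. Together with $\bar x/2-p\ge0$ and (3.4), this yields

$$\psi(s-t')\le\tfrac12\psi(s+\xi)+\bar q(\bar x/2-p)\le\tfrac32\varepsilon\beta+\tfrac12D_\rho(s)-\bar qp .\tag{3.7}$$

By Lemma 2.2(i), $\Phi(s)-\lambda s\le\Phi(t')-\lambda t'+\psi(s-t')$. Taking expectations and inserting (3.6) and (3.7) gives (3.5). $\square$

## 4. Total variation bounds

So far the distribution of $\omega$ has played no role. We need it to pass from $\Phi$ back to $v$ and to control $D_\rho$.

A function $g$ on $\mathbb R$ satisfies $\int|g(x+h)-g(x)|\,dx\le|h|\,|\Delta|g$. Applying this to the conditional densities, one coordinate at a time, gives

$$\int_{\mathbb R^m}|f(x+h)-f(x)|\,dx\le\sum_i|h_i|\theta_i,\qquad h\in\mathbb R^m .\tag{4.1}$$

**LEMMA 4.1.** *For every $z\in\mathbb R^m$ and $\rho>0$,*

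(i) $|\mathbb E[\Phi(\omega-z)]-Q(z)|\le Ld^2\theta/8$, *and*

(ii) $\mathbb E[D_\rho(\omega-z)]\le Lm\rho^2\theta$.

*Proof.* Let $g$ be measurable with at most linear growth, and suppose that $|g(x+h)-g(x)|\le\gamma$ for all $x$. A change of variables and (4.1) give

$$\begin{aligned}\big|\mathbb E[g(\omega+h)+g(\omega-h)-2g(\omega)]\big|&=\Big|\int\big(g(x+h)-g(x)\big)\big(f(x)-f(x+h)\big)\,dx\Big|\\&\le\gamma\sum_i|h_i|\theta_i .\end{aligned}\tag{4.2}$$

For (i), take $u$ independent of $\omega$ and add the terms $u_jW_j$ to the argument of $v$ one at a time. Since $u_j$ is symmetric, the $j$th step changes the expectation by half an expected second difference with $h=u_jW_j$. By (2.1), (4.2), and $\mathbb E|u_j|\le\frac14$, this change is at most $\frac18Ld\sum_i|W_{ij}|\theta_i$ in absolute value. Summing over $j$ gives (i).

For (ii), the function $\delta_s(\xi):=v_{LP}(s+\xi)+v_{LP}(s-\xi)-2v_{LP}(s)$ is convex and even. Since $\xi$ is the average of the vectors $m\xi_ie_i$,

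$$D_\rho(s)\le\frac1m\sum_i\delta_s(m\rho e_i).$$

By (4.2) with $\gamma=Lm\rho$, we have $\mathbb E[\delta_{\omega-z}(m\rho e_i)]\le L(m\rho)^2\theta_i$. This proves (ii). $\square$

## 5. Error bounds for the recourse function and for first-stage decisions

Let $\hat v$ be the largest convex function below $\Phi$, and let $\hat Q(z):=\mathbb E[\hat v(\omega-z)]$. By Lemma 2.2, $\hat v$ is finite. It depends on neither $f$ nor $\varepsilon$.

**THEOREM 5.1.** *Let $W$ be integer and assume (A1)–(A3). Let $\varepsilon\in(0,\frac12]$, take $\mu$ and $\rho$ from (3.2), and suppose that*

$$\theta\le\theta_0(\varepsilon,d):=\varepsilon/\rho^2 .$$

*Then the following hold.*

(i) *For all $z,z'\in\mathbb R^m$,* $\ Q(z')\ge Q(z)-\pi_\mu(z)(z'-z)-3\varepsilon\beta$.

(ii) $\|Q-\hat Q\|_\infty\le3\varepsilon\beta$.

(iii) *Every optimal solution $\hat x$ of the convex problem $\min\{cx+Q_\mu(Tx):x\in X\}$ satisfies*

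$$c\hat x+Q(T\hat x)\le\inf_{x\in X}\{cx+Q(Tx)\}+3\varepsilon\beta .$$

*Proof.* Apply Theorem 3.3 with $s=\omega-z$ and $t=\omega-z'$, take expectations, and use Lemma 4.1. This gives the inequality in (i) with error

$$\tfrac52\varepsilon\beta+\tfrac12Lm\rho^2\theta+\tfrac14Ld^2\theta .$$

Since $1\le d\le\rho$ and $m+1\le n$, the last two terms sum to at most $\frac12\beta\rho^2\theta\le\frac12\varepsilon\beta$. This proves (i).

For each $s$, Theorem 3.3 exhibits an affine function below $\Phi$. Hence

$$\Phi(s)-\tfrac52\varepsilon\beta-\tfrac12D_\rho(s)\le\hat v(s)\le\Phi(s),$$

and (ii) follows from Lemma 4.1 in the same way.

By (i), every $\hat x\in X$ satisfies

$$c\hat x+Q(T\hat x)\le\inf_{x\in X}\{cx+Q(Tx)\}+3\varepsilon\beta+\operatorname{gap}(\hat x),\tag{5.1}$$

where

$$\operatorname{gap}(\hat x):=\sup_{x\in X}\big(c-\pi_\mu(T\hat x)T\big)(\hat x-x).$$

By Lemma 3.2 and the convexity of $X$, this gap vanishes at an optimal solution of the barrier model. This proves (iii). $\square$

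*Remark 5.2.* From (3.2),

$$\log\frac1{\theta_0(\varepsilon,d)}=O\Big(\varepsilon^{-2}\log\frac1\varepsilon\,\log\frac d\varepsilon\Big).$$

For fixed $\varepsilon$, the threshold is thus inverse polynomial in $d$. For fixed $d$ and $\theta\to0$, we can choose $\varepsilon$ so that all three errors are

$$O\Big(Ln\,\frac{\log\log(1/\theta)}{\sqrt{\log(1/\theta)}}\Big),\tag{5.2}$$

with a constant depending only on $d$.

*Example 5.3.* If the $\omega_i$ are independent and normal with standard deviation $\sigma$, then $\theta=m\sqrt{2/\pi}/\sigma$. For any sequence of models with bounded $d$ and $L$, the errors in Theorem 5.1 can therefore be made $o(n)$ as soon as $\sigma/m\to\infty$.

**COROLLARY 5.4.** *In the setting of Theorem 5.1, suppose that the data, $L$, and $\varepsilon$ are rational, that $X$ is nonempty and bounded, and that independent samples of $\omega$ are available. Let an integer $R\ge1$ with $\|T(x-x')\|_1\le R$ for all $x,x'\in X$ be given. Then a randomized algorithm finds, with probability at least $2/3$, a point of $X$ that is optimal for (1.1) up to $4\varepsilon\beta$. Its running time is polynomial in $R$, $1/\varepsilon$, and the encoding length of the data and the rounded samples.*

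*Proof.* We apply the conditional gradient method to $F(x):=cx+Q_\mu(Tx)$. By (4.1) and $\theta\le1$, we have $\|\pi_\mu(z)-\pi_\mu(z')\|_\infty\le L\|z-z'\|_1$. Hence, for $x,x'\in X$ and $\alpha\in[0,1]$,

$$F(x+\alpha(x'-x))\le F(x)+\alpha\nabla F(x)(x'-x)+\tfrac12\alpha^2LR^2 .$$

Put $\delta:=\varepsilon\beta/3\ge\varepsilon L/2$ and $\alpha:=\min\{1,\delta/(LR^2)\}$. Start at a minimizer of $cx$ over $X$, where $F$ is within $LR$ of its minimum.

At the current point $x$, estimate $\pi_\mu(Tx)$ to within $\delta/R$ in each component. Using the estimate, solve the linear program defining $\operatorname{gap}(x)$, and let $x'$ be its solution. If the estimated gap is at most $2\delta$, then $\operatorname{gap}(x)\le\varepsilon\beta$, and by (5.1) we may stop. Otherwise $\nabla F(x)(x'-x)\le-\delta$, and a step of length $\alpha$ decreases $F$ by at least $\alpha\delta/2\ge\varepsilon^2L/(8R^2)$. There are thus at most $8R^3\varepsilon^{-2}$ steps.

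Since $\|\lambda_\mu\|_\infty\le L$, Hoeffding's inequality shows that $O(R^2\varepsilon^{-2}\log(mR/\varepsilon))$ fresh samples per step suffice, if each $\lambda_\mu$ is computed to accuracy $\delta/(2R)$. The set $J$ is found by linear programming. The objective in (3.1) is strongly concave on $P$, with a modulus of polynomial encoding length, because the slacks are bounded and $W$ is an integer matrix of rank $m$. Hence the samples can be rounded to polynomially many places, and the ellipsoid method attains the required accuracy in polynomial time. $\square$

## 6. Lower bounds

Section 6.1 shows that the rate (5.2) is optimal up to the factor $\log\log(1/\theta)$ and that the barrier cannot be dropped. Section 6.2 shows why the condition concerns the sum $\theta$, and why Corollary 5.4 concerns decisions rather than values.

In the models below all costs are nonnegative. Every row is *soft*: it may be violated in either direction through two continuous slack variables, at a cost of $1$ per unit unless stated otherwise. Thus (A1) and (A2) hold, and we can take $L=1$. Other variables cost nothing unless stated otherwise, and a free variable is a difference of two nonnegative ones. By *uniform noise of width $\sigma$*, for a positive integer $\sigma$, we mean that the $\omega_i$ are independent and uniform on $[0,\sigma]$. Then $\theta=2m/\sigma$. We write $\langle\alpha\rangle$ for the distance from $\alpha$ to $\mathbb Z$.

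### 6.1. The rate

The construction rests on a planar fact. Consider the lattice $\{\tau\in\mathbb R^2:\tau_1\pm\tau_2\in\mathbb Z\}$. The rectangles $[0,1]\times[0,\frac12]$ and $[0,\frac12]\times[0,1]$ each meet all its cosets, but their average does not. We shield the side lengths from the noise and then amplify the effect.

**LEMMA 6.1.** *There is a $\kappa>0$ such that the following holds for every sufficiently large power of two $\ell$. There are a model with $d\le8$ and between $2\ell$ and $9\ell$ rows, and an affine map $x\mapsto z(x)$, such that under uniform noise of width $\sigma\le2^\ell/24$ the function $G(x):=Q(z(x))$ satisfies*

$$G(x)\ge G(0)=G(1)\ \text{ on }[0,1],\qquad G(x)\ge G(0)+\kappa\sqrt\ell\ \text{ on }[\tfrac13,\tfrac23].$$

*Proof.* Attach a complete binary tree with $\ell$ leaves to the end of a path, so that all leaves have depth $\ell$. The resulting rooted tree has at most $3\ell$ nodes. Take two copies $\mathcal T^+$ and $\mathcal T^-$.

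We use continuous variables $t_1,t_2,t_1',t_2'\ge0$, a free continuous variable $w_\nu$ for each nonroot node $\nu$, and a free integer variable $k_\nu$ for each leaf. At the root of $\mathcal T^\pm$, the symbol $w$ stands for $t_1\pm t_2$. The rows are

$$t_i+t_i'=s_i\ \ (i=1,2),\qquad2w_\nu-w_{\operatorname{parent}(\nu)}=s_\nu\ \ (\nu\text{ nonroot}),\qquad w_\nu+k_\nu=s'_\nu\ \ (\nu\text{ leaf}).$$

Suppose that $s_1,s_2\ge0$. A unit violation of a tree row moves at most $2^j$ leaves, lying $j$ levels below it, by $2^{-j-1}$ each. A unit excess of $t_i$ over $s_i$ moves $2\ell$ leaves by $2^{-\ell}$ each. Neither saves more than it costs. Therefore

$$v(s)=\min\big\{F^+(\tau_1+\tau_2)+F^-(\tau_1-\tau_2):0\le\tau_i\le2^{-\ell}s_i\big\},$$

where

$$F^\pm(\alpha):=\sum_{\nu\text{ leaf of }\mathcal T^\pm}\langle\alpha-\varphi_\nu\rangle$$

and $\varphi_\nu$ is $s_\nu'$ minus a linear function of the right-hand sides of the tree rows.

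Set $z_1(x):=-2^\ell(1-x/2)$ and $z_2(x):=-2^\ell(1+x)/2$, and let the other components of $z(x)$ be zero. For $s=\omega-z(x)$, the $\varphi_\nu$ are independent and uniform modulo $1$, and they do not depend on $x$. We always have $v(s)\ge\min F^++\min F^-$. Equality holds for $x\in\{0,1\}$, because the range of $\tau$ then contains one of the two rectangles above. This proves the first claim.

For $x\in[\frac13,\frac23]$ we have $\tau\in[0,\frac78]^2$. Then $\alpha:=\tau_1+\tau_2$ and $\alpha':=\tau_1-\tau_2$ satisfy $|\alpha-\frac78|+|\alpha'|\le\frac78$, and hence

$$\langle\alpha-\tfrac38\rangle+\langle\alpha'-\tfrac12\rangle\ge\tfrac18 .\tag{6.1}$$

We claim that there is a $p_0>0$ such that, for every $\alpha_0$ and all large $\ell$, with probability at least $p_0$,

$$F^+(\alpha)\ge F^+(\alpha_0)+\sqrt\ell/100\quad\text{whenever }\langle\alpha-\alpha_0\rangle\ge\tfrac1{16}.\tag{6.2}$$

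The same then holds for the independent copy $F^-$. By (6.1), the lemma follows with $\kappa=p_0^2/100$.

By translation invariance we may take $\alpha_0=0$. The Fourier series of $\langle\cdot\rangle$ gives

$$F^+(\alpha)=\frac\ell4-\frac{2\sqrt\ell}{\pi^2}\operatorname{Re}\sum_{j=1,3,5,\dots}\zeta_je^{2\pi \mathrm ij\alpha},\qquad\zeta_j:=\frac1{j^2\sqrt\ell}\sum_\nu e^{-2\pi \mathrm ij\varphi_\nu}.$$

By the central limit theorem, any finite number of the $\zeta_j$ converge jointly to independent nondegenerate complex normal variables. Moreover, $\mathbb E|\zeta_j|\le j^{-2}$ for all $\ell$. Hence $\Xi:=|\zeta_1-1|+\sum_{j>1}|\zeta_j|$ converges in distribution to the same expression in the limit variables.

The limit is below $1/100$ with positive probability. Indeed, a sufficiently remote tail is small by Markov's inequality, and the finitely many other variables are independent of it and have a positive density. Finally, $\Xi<1/100$ implies (6.2), since $\frac2{\pi^2}(1-\cos\frac\pi8-\frac2{100})>\frac1{100}$. $\square$

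**THEOREM 6.2.** *There is a $\kappa'>0$ such that the following hold for models with $d\le8$, $L=1$, and uniform noise of width $\sigma$.*

(i) *For all large $\sigma$ and all $N\ge1$, there is a model with $m=\Theta(N\log\sigma)$ rows for which every convex function is at uniform distance at least $\kappa'm/\sqrt{\log\sigma}$ from $Q$.*

(ii) *For every fixed $a\ge2$, it is NP-hard to find a point of $X$ that is optimal for (1.1) up to $\kappa'm/\sqrt{\log\sigma}$. This holds even if $\sigma\ge m^a$ and both $\sigma$ and $R$ are bounded by a polynomial in $m$.*

*Proof.* For (i), let $\ell$ be the smallest power of two with $2^\ell\ge24\sigma$, and take $N$ disjoint copies of the model in Lemma 6.1. Setting $x=0$, $\frac12$, and $1$ in all copies shows that midpoint convexity fails by at least $\kappa N\sqrt\ell$. The distance to any convex function is at least half of this, and $N\sqrt\ell\ge m/(9\sqrt\ell)$.

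For (ii), we use the following result of [6]. There is a $\gamma>0$ such that, for 3CNF formulas with $N$ variables each occurring in five clauses, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates more than $\gamma N$ clauses.

Given such a formula, let $\ell$ be the smallest power of two that is at least $(a+1)\log_2N$, and let $\sigma:=\lfloor2^\ell/24\rfloor$. Take one copy of the model for each variable. For large $N$, the conditions on $\sigma$ and $R$ hold. Let $c=0$, and let $X$ be the standard form of the set of $x\in[0,1]^N$ for which the literal values, $x_i$ or $1-x_i$, sum to at least $1$ in every clause. The objective is $\sum_iG(x_i)$.

If the formula is satisfiable, the optimal value is $NG(0)$. A point that is optimal up to $\gamma\kappa N\sqrt\ell/5$ then has at most $\gamma N/5$ components in $[\frac13,\frac23]$. Any clause avoiding these components contains a literal of value above $\frac23$. So rounding the point violates at most $\gamma N$ clauses, which distinguishes the two cases. $\square$

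For $\sigma\ge m^2$ we have $\log(1/\theta)=\Theta(\log\sigma)$, and $n=\Theta(m)$ in these models. Both parts therefore match (5.2) up to the factor $\log\log(1/\theta)$.

A single copy with $\sigma=\lfloor2^\ell/24\rfloor$ has $\theta=2^{-\Omega(m)}$, while its recourse function is at distance $\Omega(\sqrt m)$ from every convex function. Thus a bound of the form $C\theta$, as in [20], requires $C\ge2^{\Omega(m)}$ for these models, whichever convex approximation is used.

*Example 6.3.* The plain LP-relaxation does not have property (iii) of Theorem 5.1. Let $\ell$ be even, let the noise be uniform of width $\sigma=16^{\ell/2}$, and let the first stage choose $x\in[0,16^\ell]$ at cost $16^{-\ell}x$. With continuous $w_0,w_0'\ge0$, free continuous $w_i$, and free integer $k_i$, take the $m=2\ell+1$ rows

$$w_0+w_0'=\omega_0+x,\qquad16w_i-w_{i-1}=\omega_i,\qquad w_i+k_i=\omega_i'\qquad(i=1,\dots,\ell).$$

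As in Lemma 6.1, the recourse cost is

$$\min\Big\{\sum_i\langle16^{-i}w_0-\varphi_i\rangle:0\le w_0\le\omega_0+x\Big\},$$

with $\varphi_i$ uniform modulo $1$. The LP-relaxation has recourse cost zero, so it chooses $x=0$. The terms with $i>\ell/2$ show that the true expected cost is then at least $\ell/8-1/15$. For $x=16^\ell$, choosing the base-16 digits of $w_0$ from the lowest upward makes each term at most $1/32$, for a total cost of at most $1+\ell/32$. So the LP decision loses $\Omega(m)$, although $d$ is bounded and $\theta$ is exponentially small.

### 6.2. The role of the sum $\theta$, and the optimal value

We now encode fixed charges in a model in which every row is noisy. The device of listing all residue patterns as columns comes from the reduction of set cover to the covering radius of linear codes in [8].

Take a graph of bounded degree with edge set $E$, and fix an integer $k\ge2$. A *pattern* $g$ at a vertex $\nu$ assigns a number $g_e\in\{1,\dots,k^2\}$ to each edge $e$ at $\nu$. Each pattern has a variable $y_{\nu g}\in\mathbb Z_+$ of cost $1$. Each edge has a free integer variable $h_e$ and a row

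$$k^2h_e+\sum_{\nu\in e}\sum_gg_e\,y_{\nu g}=s_e ,\tag{6.3}$$

whose violation costs $1/k$ per unit. The parameter $d$ depends only on $k$ and the degree. Let $s_e=\omega_e$ be uniform noise whose width $\sigma$ is a multiple of $k^2$.

Buying one suitable pattern at each vertex of a vertex cover leaves a penalty of at most $1/(2k)$ per edge. An edge with no purchase at either end costs at least $1$, unless $s_e$ is within distance $k$ of $k^2\mathbb Z$. We then call the edge *easy*, and this has probability $2/k$.

**THEOREM 6.4.** *There are constants $d_0$, $\sigma_0$, and $\gamma>0$ such that the following hold for models with $d\le d_0$ and $L=1$, where $\sigma$ ranges over the positive multiples of $\sigma_0$.*

(i) *Under uniform noise of any width $\sigma$, it is NP-hard to approximate $Q(0)$ to within $\gamma m$.*

(ii) *For infinitely many $m$, there is a model for which every convex function is at uniform distance at least $\gamma m$ from $Q$, under uniform noise of any width $\sigma\le\gamma\sqrt m$. The same conclusion holds under a dependent noise with $\theta_i=O(1/m)$ for all $i$.*

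*Proof.* For (i), let $\operatorname{vc}$ be the vertex cover number of a cubic graph. The observations above give

$$\operatorname{vc}-2|E|/k\le Q(0)\le\operatorname{vc}+|E|/(2k).$$

Vertex cover in cubic graphs is NP-hard to approximate within some constant factor greater than one [1]. Since $\operatorname{vc}\ge|E|/3$ and $m=|E|$, a large fixed $k$ proves (i).

For (ii), take a $100$-regular bipartite Ramanujan graph with sides $U$ and $V$ of size $N$. Such graphs exist for infinitely many $N$ [15]. By the expander mixing lemma, any two subsets of $U$ and $V$ of size at least $N/4$ are joined by at least $\frac N4(25-2\sqrt{99})\ge N$ edges. Set $k=10^4$ and $U=\{1,\dots,N\}$. Add to (6.3) the rows

$$\sum_gy_{\nu g}+w_\nu-w_{\nu-1}=s_\nu\qquad(\nu\in U),$$

where $w_0=w_N=0$ and the other $w_\nu$ are free and continuous. The least total penalty in these rows is $|S-a|$, where $S:=\sum_{\nu\in U}s_\nu$ and $a$ is the number of purchases in $U$.

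For $\sigma\le\sqrt N/30$ we have

$$\mathbb E|S-\mathbb ES|\le N/100 .\tag{6.4}$$

Choose three equally spaced points $z$ on a line, zero on the edge rows, for which $\mathbb ES$ equals $0$, $N/2$, and $N$. At the two outer points, buying at all of $V$ or at all of $U$, respectively, gives

$$Q\le N+N/200+N/100 .$$

At the middle point, let $U'\subset U$ and $V'\subset V$ be the vertices with a purchase, and let $e_0$ be the number of uncovered edges. We claim that

$$a+|N/2-a|+|V'|+e_0\ge5N/4 .$$

The first two terms sum to at least $N/2$, which settles the case $|V'|\ge3N/4$. If $|U'|\ge3N/4$, then $|N/2-a|\ge N/4$, and a perfect matching shows that $a+|V'|+e_0\ge N$. In the remaining case, $e_0\ge N$.

The expected number of easy edges is $N/50$. So at the middle point

$$Q\ge5N/4-N/50-N/100 .$$

Midpoint convexity thus fails by at least $N/5$, while $m=101N$.

For the dependent noise, take $\sigma=\Theta(N)$ with $\sigma\le N/25$, and keep the noise on the edge rows uniform. Let $\xi_1,\dots,\xi_N$ be further independent uniform variables on $[0,\sigma]$. Put $\omega_\nu:=\xi_\nu$ for $\nu<N$ and $\omega_N:=\xi_N-\sum_{\nu<N}\xi_\nu$. Then $S-\mathbb ES=\xi_N-\sigma/2$, so (6.4) still holds. The vector $(\omega_\nu)_{\nu\in U}$ is uniform on a parallelotope of volume $\sigma^N$, whose projections along the coordinate axes have volume at most $2\sigma^{N-1}$. Hence $\theta_i\le4/\sigma=O(1/m)$ for every row. $\square$

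## 7. Discussion

The authors of [20] asked whether the dependence of their bound on the number of bases can be removed in general, and how the computation of the mean values of the Gomory relaxations can be handled. For sparse matrices, our results give a nearly complete worst-case answer. A bound that is linear in $\theta$ must have an exponential constant. With a constant linear in the size of the model, the best possible rate is $(\log(1/\theta))^{-1/2+o(1)}$. At this accuracy the mean values need not be computed, because central path prices already determine a near-optimal continuous first-stage decision.

The results have clear limits. The threshold $\theta_0(\varepsilon,d)$ is far too small to serve as a numerical certificate. The convex function $\hat Q$ is in general hard to evaluate, by Theorems 5.1(ii) and 6.4(i). If the first stage has integer variables, parts (i) and (ii) of Theorem 5.1 and inequality (5.1) remain valid, but part (iii) and Corollary 5.4 do not follow.

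Several questions remain. We do not know whether the factor $\log\log(1/\theta)$ in (5.2) is needed. For independent uniform noise and bounded $d$ and $L$, a width growing faster than $m$ suffices for an error of $o(n)$, while a width of order $\sqrt m$ does not; the range in between is open. The proof needs a small sum $\theta$ only to bound $\mathbb E[D_\rho(\omega-z)]$, which involves the LP-relaxation alone, so sharper estimates of this term would give better results for particular models. Finally, it would be interesting to know whether central path prices play the same role in multistage models.
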